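# Support union recovery in multivariate regression beyond Gaussian designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider block $\ell_1/\ell_2$ regularization as a way of finding the $s$ covariates, out of $p$, that enter at least one of $K$ regressions. For Gaussian designs, Obozinski, Wainwright and Jordan showed that a sample size proportional to $2\psi(B^*)\log(p-s)$ suffices, where $\psi$ is their sparsity-overlap function. We remove the Gaussian assumption and determine the threshold, constant included, while allowing nonlinear dependence among the covariates. The result covers sub-Gaussian, log-concave and heavy-tailed designs. With $q\ge 8$ bounded moments it holds for $p\le n^{q/2-2-\delta}$, and this exponent is optimal. The threshold is determined by a fourth-moment version of $\psi$ and by a leverage-weighted covariance matrix. It equals the Gaussian threshold for independent entries, but can differ from it by any constant factor even when the covariance is the identity. For Gaussian designs, the result closes the gap between the known sufficient and necessary conditions and requires a weaker minimum signal.

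## 1 Introduction

Block-structured norms are a standard tool for selecting variables in groups [19], and in particular for selecting them jointly across related regressions. In multivariate linear regression one observes
$$Y=XB^*+W,\tag{1}$$
with design $X\in\mathbb R^{n\times p}$, coefficients $B^*\in\mathbb R^{p\times K}$ and noise $W\in\mathbb R^{n\times K}$. The *support union* $S$ indexes the non-zero rows $\beta_k^*$ of $B^*$, and $s=|S|$. The multivariate group Lasso estimates $S$ by the set $\widehat S$ of non-zero rows of a solution of
$$\min_{B\in\mathbb R^{p\times K}}\Big\{\frac1{2n}\|Y-XB\|^2+\lambda\sum_{k=1}^p\|\beta_k\|\Big\}.\tag{2}$$

Obozinski, Wainwright and Jordan [11] analyzed this method for Gaussian noise and $N(0,\Sigma)$ design rows. Let $Z^*$ have rows $\beta^*_k/\|\beta_k^*\|$ for $k\in S$, and let $\psi(B^*)$ be the spectral norm of $Z^{*T}\Sigma_{SS}^{-1}Z^*$. They proved that recovery succeeds when $n/[2\psi(B^*)\log(p-s)]$ exceeds $C_{\max}/\gamma^2$, where $C_{\max}$ bounds the spectrum of $\Sigma$ and $\gamma$ is an incoherence parameter. The journal version [12] sharpens this constant and proves failure below a second one. The two constants agree for $\Sigma=I$, but not in general. Results of the same form hold for the Lasso [15] and for task-specific Gaussian designs [16]. All of these proofs use the fact that the residual of an irrelevant covariate, after regression on the relevant ones, is Gaussian and independent of them.

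Less is known for other designs. The Gaussian constant for the Lasso extends to certain sparsified Gaussian matrices [14], and group Lasso bounds that are sharp in order are available for deterministic designs and non-Gaussian noise [8]. Mesforush and Parhi [9] prove universality of the Lasso error for linearly mixed sub-Gaussian entries, with $p\asymp n$ and $\lambda$ fixed, but do not locate a recovery threshold. Recent work on the breakdown of universality [18, 20] concerns estimation and prediction rather than the selected support.

In this paper we ask which features of a design distribution determine the threshold. We find two. The first is a collection of fourth moments, which replaces $\psi(B^*)$. The second is a covariance matrix in which each observation is weighted according to its leverage, which replaces $\Sigma$ in the incoherence condition. Together they define a *control parameter* $\Gamma$, and recovery succeeds or fails according to whether $\Gamma$ is below or above one. To our knowledge, this is the first sharp threshold for a general class of dependent non-Gaussian designs, even for $K=1$.

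Section 2 states the main result and its consequences. Section 3 proves it, with the technical lemmas deferred to the appendices. Section 4 shows by example that both features matter and that our tail condition is nearly sharp.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $|||\cdot|||_2$ for the spectral norm, $|||\cdot|||_\infty$ for the largest absolute row sum, and $\|\cdot\|_{\ell_\infty/\ell_2}$ for the largest Euclidean row norm. Rows of matrices are treated as column vectors. The number $K$ is fixed, and everything else may vary as $n\to\infty$. Constants $c,C>0$ depend only on $K$ and on the bounds in the assumptions. We set $\ell=\log(p-s)$ and $b^*_{\min}=\min_{k\in S}\|\beta_k^*\|$.

## 2 Main result and some consequences

The rows of $X$ are i.i.d. copies of a centered vector $x$ with covariance $\Sigma$. The rows of $W$ are i.i.d. copies of a centered vector $w$, independent of $X$, and $\sigma^2=|||\mathbb E ww^T|||_2$. For $j\in S^c$, define
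$$u=\Sigma_{SS}^{-1/2}x_S,\qquad e_j=x_j-\Sigma_{jS}\Sigma_{SS}^{-1}x_S,\qquad r=Z^{*T}\Sigma_{SS}^{-1}x_S+w/\lambda .$$
The residual $e_j$ is uncorrelated with $u$, but need not be independent of it.

Let $\kappa_q$ be the smallest constant such that every linear form in $x$, and every linear form in $w$, has $L^q$ norm at most $\kappa_q$ times its $L^2$ norm. Define also
$$\tau^2=\sup_{|||M|||_2\le1}\operatorname{Var}(u^TMu),\qquad \rho=\sqrt s+\frac\sigma\lambda,\qquad \nu=\rho\sqrt{\frac\ell n},\qquad \chi=1+\rho\sqrt{\frac{\log p}n}+\frac{\rho\tau}n .$$
We make the following assumptions.

(A1) **Bounded eigenspectrum:** The eigenvalues of $\Sigma_{SS}$ lie in a fixed interval $[C_{\min},C_{\max}]\subset(0,\infty)$, and $\Sigma_{jj}\le C_{\max}$ for all $j$.

(A2) **Bounded coherence:** $|||\Sigma_{S^cS}\Sigma_{SS}^{-1}|||_\infty$ and $|||\Sigma_{SS}^{-1}|||_\infty$ are at most a constant $D_{\max}$, which may exceed one.

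(A3) **Tails:** $\kappa_8=O(1)$, and one of the following holds:

- (i) $\kappa_q\le C\sqrt q$ for all $q\ge2$;
- (ii) $(n^2p)^{1/q}\kappa_q^2=o\big(\sqrt{n/\log p}\big)$ for some $q=q_n\ge8$.

(A4) **Scaling and signal strength:** $p-s\to\infty$, $\ s+\log p=o(n)$, and $\lambda\chi=o(b^*_{\min})$.

### 2.1 Statement of main result

The *leverage-weighted covariance* $\widetilde\Sigma$ is defined by
$$\widetilde\Sigma=\mathbb E[\omega\,xx^T],\qquad \omega=\big(1+x_S^T\widetilde\Sigma_{SS}^{-1}x_S/n\big)^{-1}.\tag{3}$$
For large $n$ there is exactly one solution with $\frac12\Sigma_{SS}\preceq\widetilde\Sigma_{SS}\preceq\Sigma_{SS}$ (Appendix A). The same fixed-point equation describes the inversion bias of row sampling in [10].

Let $(G_j)_{j\in S^c}$ be centered, jointly Gaussian vectors in $\mathbb R^K$ with
$$\mathbb E[G_jG_{j'}^T]=\mathbb E[e_je_{j'}\,rr^T].$$
This is a sandwich covariance of the kind familiar from misspecified least squares [17]. The control parameter is
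$$\Gamma=\mathbb E\max_{j\in S^c}\Big\|\mu_j+\frac{G_j}{\sqrt n}\Big\|,\qquad\text{where}\quad \mu_j=Z^{*T}\widetilde\Sigma_{SS}^{-1}\widetilde\Sigma_{Sj}.\tag{4}$$

**Theorem 1.** *Assume (A1)–(A4) and $\nu=O(1+\Gamma)$.*

- *(a) If $\limsup\Gamma<1$, then with probability tending to one, program (2) has a unique solution $\widehat B$ and $\widehat S=S$. Moreover, $\|\widehat B-B^*\|_{\ell_\infty/\ell_2}=O_P(\lambda\chi)$.*
- *(b) If $\liminf\Gamma>1$, then with probability tending to one, every solution of (2) has a non-zero row outside $S$.*

**Remarks:** The condition $\nu=O(1+\Gamma)$ holds whenever $n\ge c\rho^2\log(p-s)$, however small the constant $c$.

Assumption (A3) covers all sub-Gaussian designs and noise. If only $\kappa_q=O(1)$ for a fixed $q\ge8$, it holds for $p\le n^{q/2-2-\delta}$ with any fixed $\delta>0$. Log-concave laws have $\kappa_q\le Cq$, so the choice $q=\log(n^2p)$ shows that $\log^5p=o(n)$ suffices for them.

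Suppose that $\nu=O(1)$, $s\le p/2$ and $\tau^2=O(n\ell)$. The last condition always holds for Gaussian designs, where $\tau^2=2s$. Then $\chi=O(1)$, and the signal condition is simply $b^*_{\min}\gg\lambda$. By comparison, [11] requires $b^*_{\min}\gg\lambda\sqrt{\max\{s,\ell\}/\log p}$, and [12] requires $b^*_{\min}\gg\lambda(1+s/\sqrt n)$. For $K=1$ and Gaussian designs, a condition of our order appears in [15].

### 2.2 Some consequences of Theorem 1

Assumptions (A1)–(A4) remain in force, and $\delta,\gamma>0$ are fixed. Let $\mu_j^0=Z^{*T}\Sigma_{SS}^{-1}\Sigma_{Sj}$ be the unweighted analogue of $\mu_j$. Call the design *regular* if $\tau^2=o(n\ell)$, or if $\mathbb E[x_{S^c}\mid x_S]$ is linear in $x_S$. For regular designs, (9) below gives $\max_j\|\mu_j-\mu_j^0\|=o(\nu)$.

Gaussian and elliptical designs are regular. So are all log-concave designs with $s\le p/2$. Indeed, an isotropic log-concave law on $\mathbb R^s$ has Poincaré constant $O(\log 2s)$ [7], so that $\tau^2=O(s\log2s)$.

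**Corollary 1** (Sharp threshold)**.** *Let the design be regular, with $\max_j\|\mu^0_j\|\le1-\gamma$. Define $n^*$ by*
$$\mathbb E\max_{j\in S^c}\big\|\mu_j^0+G_j/\sqrt{n^*}\big\|=1,$$
*and suppose that $n^*\ge c\rho^2\ell$. Then $\mathbb P[\widehat S=S]\to1$ if $n\ge(1+\delta)n^*$, and $\mathbb P[\widehat S=S]\to0$ if $n\le(1-\delta)n^*$.*

*Proof.* The function $\Gamma_0(t)=\mathbb E\max_j\|\mu^0_j+tG_j/\sqrt{n^*}\|$ is convex, with $\Gamma_0(0)\le1-\gamma$ and $\Gamma_0(1)=1$. It therefore lies below $1+\gamma(t-1)$ for $t\le 1$ and above it for $t\ge1$. At $t=\sqrt{n^*/n}$ we have $\nu=O(t)$ and $\Gamma=\Gamma_0(t)+o(t)$, so Theorem 1 applies. ∎

For Gaussian designs, Sudakov's inequality gives $n^*\ge c\rho^2\ell$ as soon as $\min_{j\ne j'}\operatorname{Var}(e_j-e_{j'})$ is bounded below. This is the quantity that governs the converse in [12]. In that case Corollary 1 replaces the two constants of [12] by a single threshold.

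For a closed form, define the *fourth-order sparsity-overlap function*
$$\psi_4=\max_{j\in S^c}|||\,\mathbb E[e_j^2\,rr^T]\,|||_2 .$$

**Corollary 2** (Explicit sample size)**.** *Let the design be regular, with $\max_j\|\mu^0_j\|\le1-\gamma$. If $\nu=O(1)$ and $n\ge(1+\delta)\,2\psi_4\log(p-s)/\gamma^2$, then the conclusions of Theorem 1(a) hold. If all $\mu_j^0$ vanish and the $G_j$ are i.i.d., then $n^*\sim2\psi_4\log(p-s)$.*

*Proof.* Gaussian concentration gives $\mathbb E\max_j\|G_j\|\le\sqrt{\psi_4}\,(\sqrt{2\ell}+\sqrt K)$. In the i.i.d. case, projecting on a top eigenvector of the common covariance shows that this bound is asymptotically attained. ∎

Corollary 2 contains the recovery guarantee of [11], apart from its explicit rate for the error probability. In that setting $s\to\infty$ and $\lambda^2n/\log p\to\infty$, and mutual incoherence gives $\|\mu_j^0\|\le1-\gamma$. Independence of $e_j$ and $r$ gives $\psi_4\le C_{\max}\psi(B^*)+o(n/\ell)$, and $\psi(B^*)\ge s/(KC_{\max})$ gives $\nu=O(1)$. Finally, $\chi^2=O(\log p/\ell)=O(\max\{s,\ell\}/\log p)$, so (A4) holds.

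The next consequence identifies designs for which Gaussian calculations give the right answer.

**Corollary 3** (Universality)**.** *Let $x=M\xi$, where $\xi$ has independent standardized coordinates with bounded fourth moments. Let $M_S$ consist of the rows of $M$ indexed by $S$, and suppose that each of its columns has $\ell_1$ norm $o(\sqrt s)$. Then Theorem 1 and Corollary 1 hold with $\Gamma$ and $n^*$ computed for the $N(0,\Sigma)$ design.*

*Proof.* Quadratic forms in $\xi$ have variance at most $C$ times their squared Frobenius norm. Hence $\tau^2=O(s)$ and the design is regular. Write $e_j=\langle v_j,\xi\rangle$ and $r=P^T\xi+w/\lambda$, where $P=M_S^T\Sigma_{SS}^{-1}Z^*$. Since $P^Tv_j=0$,
$$\mathbb E[e_je_{j'}rr^T]=\mathbb E[e_je_{j'}]\,\mathbb E[rr^T]+\sum_m(\mathbb E\xi_m^4-3)\,v_{jm}v_{j'm}P_mP_m^T .$$
By (A2), $\max_m\|P_m\|=o(\sqrt s)$, so the last sum is uniformly $o(\rho^2)$. Lemma 4 below tolerates such a perturbation of the covariance. ∎

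In particular, for i.i.d. standardized entries and $\mathbb Eww^T=\sigma^2I$, the threshold is $2(\psi(B^*)+\sigma^2/\lambda^2)\log(p-s)$ for every law satisfying (A3).

## 3 Proof of Theorem 1

We write $u_i,e_{ij},r_i,w_i$ for the values of $u,e_j,r,w$ in row $i$. Let $\varepsilon=\lambda/b^*_{\min}$, so that $\varepsilon\chi\to0$. Let $A=\Sigma_{SS}^{-1/2}Z^*$, and let $a_k$ be the $k$th column of $\Sigma_{SS}^{-1/2}$. Then $\|A\|\le C\sqrt s$ and $\|a_k\|\le C$.

**High-level proof outline:** We start from the primal-dual witness of [11, 15]. Conditioning on $X_S$ is no longer useful, so we instead measure how the witness changes when one observation is removed, in the manner of [5]. This shows that each dual row is, up to a negligible error, $\mu_j$ plus an average of i.i.d. vectors. A Gaussian comparison then evaluates the largest row norm.

**Lemma 1.** *Suppose that $X_S$ has rank $s$. Let $\widehat B_S$ minimize (2) among matrices vanishing outside $S$, and set $\widehat Z=X^T(Y-X_S\widehat B_S)/(n\lambda)$. If $\|\widehat Z_{S^c}\|_{\ell_\infty/\ell_2}<1$, then $(\widehat B_S,0)$ is the only solution of (2). If $\|\widehat Z_{S^c}\|_{\ell_\infty/\ell_2}>1$, then no solution vanishes outside $S$.*

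*Proof.* The restricted problem is strictly convex, so $(\widehat B_S,0)$ is the only candidate vanishing outside $S$. By the optimality conditions, it solves (2) exactly when $\|\widehat Z_{S^c}\|_{\ell_\infty/\ell_2}\le1$. All solutions have the same fit $XB$, and hence the same dual matrix. A row whose dual norm is below one vanishes in each of them. ∎

### 3.1 Construction of primal-dual witness

We first smooth the penalty near zero. Let $\phi_1(y)=(3+6\|y\|^2-\|y\|^4)/8$ for $\|y\|\le1$, and $\phi_1(y)=\|y\|$ otherwise. This function is convex and 1-Lipschitz, and its Hessian is bounded and Lipschitz. Put $\phi(y)=\frac12b^*_{\min}\phi_1(2y/b^*_{\min})$.

With the change of variables $B_S=B_S^*-\lambda\Sigma_{SS}^{-1/2}\Theta$, the smoothed restricted objective is $\lambda^2$ times
$$\frac1{2n}\sum_{i=1}^n\|r_i(\Theta)\|^2+\Phi(\Theta),\qquad r_i(\Theta)=\frac{w_i}\lambda+\Theta^Tu_i,\qquad\Phi(\Theta)=\frac1\lambda\sum_{k\in S}\phi(\beta_k^*-\lambda\Theta^Ta_k).\tag{5}$$
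Note that $r_i(A)=r_i$. Also $-\nabla\Phi(\Theta)=\Sigma_{SS}^{-1/2}Z(\Theta)$, where $Z(\Theta)$ has rows $\nabla\phi(\beta_k^*-\lambda\Theta^Ta_k)$ of norm at most one, and $Z(0)=Z^*$. The bounds on $\phi$ give
$$0\preceq\nabla^2\Phi\preceq C\varepsilon I,\qquad\|\nabla\Phi(\Theta+\Delta)-\nabla\Phi(\Theta)-\nabla^2\Phi(\Theta)\Delta\|\le C\varepsilon^2\Big(\sum_k\|\Delta^Ta_k\|^4\Big)^{1/2}.\tag{6}$$

Let $\widehat\Lambda=\frac1n\sum_iu_iu_i^T$ and $\mathcal G=\{\widehat\Lambda\succeq I/2\}$. Appendix A shows that $\mathbb P[\mathcal G^c]\le Ce^{-cn}$. Let $\widehat\Theta$ minimize (5) on $\mathcal G$, and set $\widehat\Theta=A$ otherwise. On $\mathcal G$,
$$\frac1n\sum_iu_i\,r_i(\widehat\Theta)^T=\Sigma_{SS}^{-1/2}Z(\widehat\Theta).\tag{7}$$
For $j\in S^c$, define $g_j=\frac1n\sum_ie_{ij}u_i$ and the remainder $R_j=(\widehat\Theta-A)^Tg_j$. The following two lemmas are proved in Appendices C and D.

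**Lemma 2** (Fluctuations)**.** *We have $\max_k\|(\widehat\Theta-\mathbb E\widehat\Theta)^Ta_k\|=O_P\big(\rho\sqrt{\log p/n}\big)$ and $\max_j\|R_j-\mathbb ER_j\|=o_P(\nu)$.*

**Lemma 3** (Means)**.** *We have $\max_k\|\mathbb E\widehat\Theta^Ta_k\|=O(\chi)$ and $\max_j\|\mathbb ER_j-(\mu_j-\mu_j^0)\|=o(1+\nu)$.*

**Correct inclusion of supporting covariates:** The two lemmas give $\lambda\max_k\|\widehat\Theta^Ta_k\|=O_P(\lambda\chi)=o_P(b^*_{\min})$. So with probability tending to one, every row of $B_S^*-\lambda\Sigma_{SS}^{-1/2}\widehat\Theta$ has norm above $b^*_{\min}/2$. In that region $\phi$ is the Euclidean norm. This matrix therefore satisfies the optimality conditions of the unsmoothed restricted problem, and equals $\widehat B_S$. It follows that $\widehat B_S$ has no zero row, that it obeys the stated error bound, and that $\|\widehat Z_S-Z^*\|_{\ell_\infty/\ell_2}=o_P(1)$.

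**Correct exclusion of non-support:** On the same event, $\widehat Z_j=\frac1n\sum_iX_{ij}r_i(\widehat\Theta)$. Substituting the definition of $e_j$ gives
$$\widehat Z_j=\widehat Z_S^T\Sigma_{SS}^{-1}\Sigma_{Sj}+R_j+\frac1n\sum_ie_{ij}r_i .$$
By (A2), the first term is $\mu_j^0+o_P(1)$ uniformly in $j$. Lemmas 2 and 3 then yield
$$\max_{j\in S^c}\Big\|\widehat Z_j-\mu_j-\frac1n\sum_ie_{ij}r_i\Big\|=o_P(1+\nu).\tag{8}$$
The last ingredient is proved in Appendix E.

**Lemma 4.** *We have $\max_j\|\mu_j+\frac1n\sum_ie_{ij}r_i\|=\Gamma+o_P(\nu+\Gamma)$. This remains true if $\Gamma$ is computed from a centered Gaussian array whose covariances differ entrywise from those of $(G_j)$ by a uniform $o(\rho^2)$.*

Since $\nu=O(1+\Gamma)$, (8) and Lemma 4 give $\|\widehat Z_{S^c}\|_{\ell_\infty/\ell_2}=\Gamma+o_P(1+\Gamma)$. Lemma 1 now gives both parts of Theorem 1. ∎

## 4 Examples

Throughout this section $g\sim N(0,I_p)$, the auxiliary random variables are independent of $g$, and $v=\vec 1_s/\sqrt s$. We take $\sigma^2=o(\lambda^2s)$ and assume (A4).

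**Scale mixtures:** Let $x=(T_1g_S,T_2g_{S^c})$, where $(T_1,T_2)$ has a fixed law with $\mathbb ET_1^2=\mathbb ET_2^2=1$, and suppose that (A3) holds. Then $\Sigma=I$, the design is regular and the $G_j$ are i.i.d. By Corollaries 1 and 2, the threshold is
$$n^*\sim\mathbb E[T_1^2T_2^2]\cdot2\psi(B^*)\log(p-s).$$
With bounded $T_1,T_2$, the leading factor can be any positive number. For a multivariate Student design with $d>8$ degrees of freedom, it is $(d-2)/(d-4)$.

**Block regularization can harm at $\Sigma=I$:** For the standard Gaussian ensemble, the group Lasso never needs more samples than separate Lassos [11, 12]. This does not extend to isotropic sub-Gaussian designs. Let $T$ be bounded, with $\mathbb ET^2=1$ and $\mathbb ET^4=1+\beta$, and put
$$x_S=g_S+(T-1)\langle v,g_S\rangle v,\qquad x_{S^c}=Tg_{S^c}.$$
Then $\Sigma=I$, and $\mathbb E[x_j^2x_Sx_S^T]=I+\beta vv^T$ for $j\in S^c$. The coordinates of $x_S$ are independent in a suitable orthonormal basis, so $\tau^2=O(s)$, both for $S$ and for its subsets.

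Give the $K$ tasks positive coefficients on disjoint supports of size $s/K$, with $\log s=o(\log p)$. The group Lasso then has threshold $2(1+\beta)(s/K)\log p$. Each separate Lasso has threshold $2(1+\beta/K)(s/K)\log p$, because its irrelevant covariates inside $S$ add only $O(\sqrt{s\log 2s})$ to the Gaussian maximum. The ratio of the two thresholds approaches $K$ as $\beta$ grows.

**More data can harm:** Let $K=1$, $\beta^*_S=\vec1_s$ and $p=2s$. Let $T$ be a random sign, put $g_0=\langle v,g_S\rangle$, and fix $j\in S^c$. Set
$$x_S=g_0v+\sqrt{1+T/2}\,(g_S-g_0v),\qquad x_j=(T+2/\sqrt s)\,g_0,$$
and let $x$ agree with $g$ in the other coordinates. This design is sub-Gaussian, with $\Sigma_{SS}=I$, $e_j=Tg_0$ and $\mu_j^0=2$. Population incoherence therefore fails.

By Appendix A, $\omega=1-\|u\|^2/n+O\big((s\|u\|^2+\|u\|^4)/n^2\big)$. Since $\mathbb E[\|u\|^2Tg_0^2]=(s-1)/2$, formula (9) gives $\mu_j=2-(1+o(1))s^{3/2}/(2n)$. The other $\mu_{j'}$ vanish. For $n\sim\theta s^{3/2}$ we obtain $\nu\to0$ and $\Gamma\to|2-1/(2\theta)|$. Thus recovery succeeds for $1/6<\theta<1/2$ and fails for $\theta>1/2$. In particular, the weighting in (3) cannot be dropped.

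**The tail condition:** The exponent in (A3)(ii) cannot be improved.

**Proposition 1.** *Fix $q\ge8$ and $\delta>0$, and let $p=\lceil n^{q/2-2+\delta}\rceil$. There are problems satisfying (A1), (A2) and (A4), with $\kappa_q=O(1)$, $\nu=O(1)$ and $\limsup\Gamma\le1/2$, for which $\liminf\mathbb P[\widehat S\ne S]\ge1/(2e)$.*

*Proof.* Take $K=1$, $W=0$, $s=\lfloor n/(8\log p)\rfloor$, $\beta_S^*=\vec1_s$ and $\lambda=1/n$. Let $T\sim\mathrm{Bernoulli}(1/n)$, let $\epsilon_1,\epsilon_2$ be random signs, and let $J$ be uniform on $S^c$, all independent. Put
$$x_S=g_S+T\epsilon_1n^{1/q}v,\qquad x_j=g_j+T\epsilon_2(np)^{1/q}\mathbf 1\{J=j\}\quad(j\in S^c).$$
The two added terms have marginals with bounded $L^q$ norm, and $\Sigma\succeq I$, so $\kappa_q=O(1)$. Moreover, $\Sigma_{SS}=I+o(1)vv^T$, $\Sigma_{S^cS}=0$, $\mu_j=0$ and $\psi_4\sim s$. Hence $\Gamma\le1/2+o(1)$. Since $\chi=O(\sqrt n)$, (A4) holds.

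With probability tending to $1/e$, exactly one row has $T=1$. Condition on this event, and let $z$ be the restriction of that row to $S$. The other rows are Gaussian, and their contribution to $\widehat\Sigma=X_S^TX_S/n$ tends to $I$ in spectral norm. So with probability tending to one, the restricted solution is the positive vector $\vec1-\lambda\widehat\Sigma^{-1}\vec1$, and $\widehat Z=X^TX_S\widehat\Sigma^{-1}\vec1/n$.

The Sherman–Morrison formula gives $|z^T\widehat\Sigma^{-1}\vec1|=(1+o_P(1))\sqrt s\,n^{1/q}$. Flipping $\epsilon_2$ in the exceptional row therefore changes $\widehat Z_J$ by $(2+o_P(1))\sqrt s\,(n^2p)^{1/q}/n$, which diverges. Hence $|\widehat Z_J|>1$ with conditional probability at least $1/2-o(1)$, and Lemma 1 applies. ∎

## 5 Discussion

We have located the threshold for support union recovery under moment conditions alone. The sparsity-overlap function of [11] remains the right quantity for independent covariates. In general it must be replaced by a fourth-order version, and when quadratic forms in $x_S$ concentrate poorly, incoherence must be measured with $\widetilde\Sigma$.

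Our analysis keeps $K$ fixed and gives no rate for the error probability. Both halves of Theorem 1 concern regularization parameters satisfying (A4); a larger $\lambda$ can rotate the estimated rows and so move the threshold. The parameter $\Gamma$ is defined under four moments, and we do not know how far below eight the moment assumption can be lowered.

## References

[1] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 18, 2008.

[2] W. Chang, A. K. Kuchibhotla, and A. Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795, 2023.

[3] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

[4] V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 41, 2013.

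[5] N. El Karoui, D. Bean, P. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.*, 110, 2013.

[6] D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3, 1975.

[7] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[8] K. Lounici, M. Pontil, S. van de Geer, and A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*, 39, 2011.

[9] S. Mesforush and R. Parhi. Lasso universality under linearly dependent covariates in the sparse regime. arXiv:2608.08390, 2026.

[10] C. Niu, Z. Liao, Z. Ling, and M. W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583, 2025.

[11] G. Obozinski, M. J. Wainwright, and M. I. Jordan. High-dimensional union support recovery in multivariate regression. In *NIPS*, 2008.

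[12] G. Obozinski, M. J. Wainwright, and M. I. Jordan. Support union recovery in high-dimensional multivariate regression. *Ann. Statist.*, 39, 2011.

[13] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 166, 2016. See Theorem 3.1 of arXiv:1312.2903.

[14] D. Omidiran and M. J. Wainwright. High-dimensional variable selection with sparse random projections: measurement sparsity and statistical efficiency. *J. Mach. Learn. Res.*, 11, 2010.

[15] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, 55, 2009.

[16] W. Wang, Y. Liang, and E. P. Xing. Sharp threshold for multivariate multi-response linear regression via block regularized Lasso. arXiv:1307.7993, 2013.

[17] H. White. Using least squares to approximate unknown regression functions. *Int. Econ. Rev.*, 21, 1980.

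[18] C. Yaakoubi, C. Louart, M. Tiomoko, and Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.

[19] M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. *J. Roy. Statist. Soc. B*, 68, 2006.

[20] T. Zhang, C. Louart, M. Tiomoko, and Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754, 2026.

## A Preliminary bounds

Write $\mathbb E^{(i)}$ for expectation over row $i$ of $(X,W)$ alone. If a matrix $M$ does not depend on that row, Minkowski's inequality gives $(\mathbb E^{(i)}\|M^Tu_i\|^q)^{1/q}\le\kappa_q\|M\|$. We use this repeatedly, together with Hölder's inequality and $\kappa_8=O(1)$. In particular, $\|u\|$ has $L^8$ norm $O(\sqrt s)$, and $\tau=O(s)$.

**The weighted covariance.** Consider the map $\Lambda\mapsto\mathbb E[uu^T/(1+u^T\Lambda^{-1}u/n)]$ on the set $\{I/2\preceq\Lambda\preceq I\}$. Since $\mathbb E[\|u\|^2uu^T]\preceq CsI$, its values lie between $(1-Cs/n)I$ and $I$, and its Lipschitz constant in spectral norm is $O(s/n)$. For large $n$ it therefore has a unique fixed point $\Lambda$. This solves (3) with $\widetilde\Sigma_{SS}=\Sigma_{SS}^{1/2}\Lambda\Sigma_{SS}^{1/2}$.

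Substituting the definition of $e_j$ into (4) gives
$$\mu_j-\mu_j^0=A^T\Lambda^{-1}c_j,\qquad c_j=\mathbb E[\omega e_ju],\qquad\|c_j\|\le C\tau/n.\tag{9}$$
The last bound holds because $\mathbb E[e_ju]=0$ and $\operatorname{Var}(\omega)\le4\tau^2/n^2$.

**Lower tails.** We use the following theorem of Oliveira [13]. Let $z_1,\dots,z_m$ be i.i.d. in $\mathbb R^d$, with $(\mathbb E\langle a,z_1\rangle^4)^{1/2}\le h\,\mathbb E\langle a,z_1\rangle^2$ for all $a$. Then, for a universal constant $C$, with probability at least $1-2e^{-t}$,
$$\frac1m\sum_iz_iz_i^T\succeq\Big(1-Ch\sqrt{(d+t)/m}\Big)\,\mathbb Ez_1z_1^T .\tag{10}$$

Let $\widehat\Lambda_i$ and $g_j^i$ be $\widehat\Lambda$ and $g_j$ with the $i$th summand removed. Put $\mathcal G_i=\{\widehat\Lambda_i\succeq I/2\}\subset\mathcal G$. By (10), $\mathbb P[\mathcal G_i^c]\le Ce^{-cn}$, and the same bound holds with two rows removed.

Let $\Theta_i$ minimize (5) without its $i$th summand on $\mathcal G_i$, and set $\Theta_i=A$ otherwise. Define
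$$\Omega=1+\frac{\|W\|}{\lambda\rho\sqrt n},\qquad\Upsilon^2=\max_j\frac1n\sum_ie_{ij}^2,\qquad\alpha_i=\mathbf 1_{\mathcal G_i}\max_j\|\widehat\Lambda_i^{-1/2}g_j^i\| .$$
Let $\Omega_i\le\Omega$ be defined with row $i$ of $W$ removed. Then $\mathbb E\Omega^8=O(1)$, and $(\Omega,\Omega_i)$ is independent of $(\Upsilon,\alpha_i)$.

**Lemma 5.**

- *(a) $\|\widehat\Theta\|\le C\rho\Omega$, $\ \|\Theta_i\|\le C\rho\Omega_i$, and $\mathbb E\|\Theta_i-A\|^2=o(\rho^2)$.*
- *(b) $\alpha_i\le\Upsilon$, $\ \mathbb E\Upsilon^2=O(1)$, and $\mathbb E\alpha_i^2=o(1)$.*

*Proof.* (a) The inner product of (7) with $\widehat\Theta$ gives
$$\|\widehat\Lambda^{1/2}\widehat\Theta\|^2\le\|\widehat\Lambda^{1/2}\widehat\Theta\|\,\frac{\|W\|}{\lambda\sqrt n}+C\sqrt s\,\|\widehat\Theta\|.$$
This proves the first bound, and the second is identical.

On $\mathcal G_i$, the objective defining $\Theta_i$ is $\frac12$-strongly convex. Its gradient at $A$ is $\frac1n\sum_{m\ne i}u_mr_m^T+\nabla\Phi(A)$. Since $\mathbb E[ur^T]=A$ and $\|A+\nabla\Phi(A)\|\le C\varepsilon\sqrt s$, we get $\mathbb E\|\Theta_i-A\|^2\le C\rho^2(s/n+\varepsilon^2)$.

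(b) Let $V=\max_j(\frac1n\sum_ie_{ij}^2-\mathbb Ee_j^2)_+$. We claim that $\mathbb EV\to0$. Under (A3)(i), this follows from Bernstein's inequality. Under (A3)(ii), put $t=C_{\max}(np)^{2/q}\kappa_q^2$, which is $o(n/\log p)$. Then
$$\sum_{i,j}\mathbb E\big[e_{ij}^2\mathbf 1\{e_{ij}^2>t\}\big]\le t^{1-q/2}\sum_{i,j}\mathbb E|e_{ij}|^q\le t .$$
Bernstein's inequality for the variables $\min\{e_{ij}^2,t\}$ now gives $\mathbb EV\le C(\sqrt{\log p/n}+t\log p/n)\to0$. In particular, $\mathbb E\Upsilon^2=O(1)$.

On $\mathcal G_i$, the least squares identity reads
$$\|\widehat\Lambda_i^{-1/2}g_j^i\|^2=\frac1n\sum_{m\ne i}e_{mj}^2-\min_{a}\frac1n\sum_{m\ne i}(e_{mj}-\langle a,u_m\rangle)^2 .$$
Hence $\alpha_i\le\Upsilon$. Apply (10) to each vector $(u,e_j)$ and take a union bound. With probability at least $1-2/p$, the minimum is at least $(1-o(1))\mathbb Ee_j^2$ for all $j$. Thus $\mathbb E\alpha_i^2\le\mathbb EV+o(1)$. ∎

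## B Removing one observation

On $\mathcal G_i$, define the self-adjoint operator $J_i=(\widehat\Lambda_i+\nabla^2\Phi(\Theta_i))^{-1}$ on $\mathbb R^{s\times K}$, where $\widehat\Lambda_i$ acts by left multiplication. Then $0\preceq J_i\preceq\widehat\Lambda_i^{-1}\preceq2I$. Off $\mathcal G_i$, set $J_i=I$.

Define the positive semidefinite $K\times K$ matrix $h_i$ by $\langle y',h_iy\rangle=\frac1n\langle u_iy'^T,J_i(u_iy^T)\rangle$, and put
$$f_i=(I+h_i)^{-1},\qquad t_i=f_i\,r_i(\Theta_i),\qquad\Delta_i=-\frac1nJ_i(u_it_i^T).$$
Then $r_i(\Theta_i+\Delta_i)=r_i(\Theta_i)-h_it_i=t_i$. For every $M\in\mathbb R^{s\times K}$,
$$|\langle M,\Delta_i\rangle|\le\frac1n\|(J_iM)^Tu_i\|\,\|r_i(\Theta_i)\| .\tag{11}$$
Given the other rows, $\|r_i(\Theta_i)\|$ has $L^q$ norm at most $C\kappa_q\rho\Omega_i$.

**Lemma 6.** *Let $\zeta_i=\mathbf 1_{\mathcal G_i}\|\widehat\Lambda^{1/2}(\widehat\Theta-\Theta_i-\Delta_i)\|$. Then $\mathbb E^{(i)}\zeta_i^2\le o(s/n^2)\,\Omega_i^4$, with a deterministic $o(\cdot)$ term. Moreover, on $\mathcal G_i$,*
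$$\|r_i(\widehat\Theta)-r_i(\Theta_i)\|\le\min\{1,2\|u_i\|^2/n\}\,\|r_i(\Theta_i)\|.\tag{12}$$

*Proof.* By stationarity of $\Theta_i$, the gradient of (5) at $\Theta_i+\Delta_i$ is
$$\widehat\Lambda_i\Delta_i+\frac1nu_it_i^T+\nabla\Phi(\Theta_i+\Delta_i)-\nabla\Phi(\Theta_i).$$
By the definition of $\Delta_i$, this equals the Taylor remainder in (6). Since $\nabla\Phi$ is monotone and $\widehat\Lambda\succeq I/2$, $\zeta_i$ is at most $\sqrt2$ times the norm of this gradient. Applying (11) to $M=a_ky^T$, for the coordinate vectors $y$ of $\mathbb R^K$, we obtain
$$\mathbb E^{(i)}\zeta_i^2\le C\varepsilon^4\sum_k\mathbb E^{(i)}\|\Delta_i^Ta_k\|^4\le C\varepsilon^4s\rho^4\Omega_i^4/n^4 .$$
The first claim follows because $\varepsilon^2\rho^2/n\to0$ by (A4).

For (12), subtract the two stationarity equations. This gives $(\widehat\Lambda_i+\bar H)(\widehat\Theta-\Theta_i)=-\frac1nu_ir_i(\widehat\Theta)^T$, where $\bar H\succeq0$ is the average of $\nabla^2\Phi$ between $\Theta_i$ and $\widehat\Theta$. Hence $r_i(\widehat\Theta)=(I+h)^{-1}r_i(\Theta_i)$ for a matrix $h$ with $0\preceq h\preceq(2\|u_i\|^2/n)I$. ∎

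## C Proof of Lemma 2

Consider arrays $(\xi_{ij})_{i\le n,\,j\le N}$ of functions of the data, where $N\to\infty$ and $\log N=O(\log p)$. Call such an array *tame* if it has one of the following properties:

- (T1) $\mathbb E^{(i)}e^{c|\xi_{ij}|}\le C$ almost surely, for all $i,j$;
- (T2) $\mathbb E\max_{i,j}|\xi_{ij}|=o(\sqrt{n/\log p})$.

The next lemma combines the exponential supermartingales of [1] and [6].

**Lemma 7.** *Let $F_1,\dots,F_N$ be integrable. Suppose that for each $i$ we can write $F_j=F_j^i+\frac1n(\xi_{ij}+\xi'_{ij}+\xi''_{ij})$, where $F_j^i$ does not depend on row $i$ and $(\xi_{ij})$ is tame. Suppose also that, uniformly in $i$,*
$$\mathbb E\max_j\mathbb E^{(i)}\xi_{ij}^2\le v_n,\qquad\mathbb E\max_j|\xi'_{ij}|^2=o(1),\qquad\mathbb E\max_j|\xi''_{ij}|=o(n^{-1/2}).$$
*Then $\sqrt{n/\log N}\,\max_j|F_j-\mathbb EF_j|$ is $O_P(1)$ if $v_n=O(1)$, and is $o_P(1)$ if $v_n\to0$.*

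*Proof.* Let $\mathbb E_i$ denote conditional expectation given the first $i$ rows. Since $(\mathbb E_i-\mathbb E_{i-1})F_j^i=0$,
$$n(F_j-\mathbb EF_j)=\sum_i(d_{ij}+d'_{ij}+d''_{ij}),$$
where $d_{ij}=(\mathbb E_i-\mathbb E_{i-1})\xi_{ij}$, and $d',d''$ are defined likewise. The maximum over $j$ of the $d''$ part is $o(\sqrt n)$ in $L^1$.

For the $d'$ part, let $V'=\max_j\sum_i(d_{ij}'^2+\mathbb E_{i-1}d_{ij}'^2)$, which has mean $o(n)$. The inequality $e^{t-t^2/2}\le1+t+t^2/2$ shows that, for all real $\theta$,
$$\mathbb E\exp\Big(\theta\sum_id'_{ij}-\theta^2V'/2\Big)\le1.$$
Fix $M\ge1$ and take $\theta=M\sqrt{\log N/n}$, which tends to zero. By Markov's inequality for $\pm\theta$ and a union bound, with probability at least $1-2/N$,
$$\max_j\Big|\sum_id'_{ij}\Big|\le2\log N/\theta+\theta V'.$$

For the $d$ part, note that $\mathbb E_{i-1}d_{ij}^2\le\mathbb E_{i-1}\mathbb E^{(i)}\xi_{ij}^2$. So $V=\max_j\sum_i\mathbb E_{i-1}d_{ij}^2$ has mean at most $nv_n$. Under (T1), Jensen's inequality and a Taylor expansion give
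$$\mathbb E_{i-1}e^{\pm\theta d_{ij}}\le\exp(\theta^2\mathbb E_{i-1}d_{ij}^2+C\theta^3).$$
Under (T2), the same bound holds with $\pm\theta d_{ij}$ replaced by $\min\{\pm\theta d_{ij},1\}$, because $e^t\le1+t+t^2$ for $t\le1$. Doob's maximal inequality, applied to the martingale $\mathbb E_i\max_{m,j}|\xi_{mj}|$, shows that with probability tending to one this truncation changes nothing. In either case, with probability tending to one,
$$\max_j\Big|\sum_id_{ij}\Big|\le2\log N/\theta+\theta V+Cn\theta^2 .$$

After division by $\sqrt{n\log N}$, the three parts total at most $4/M+MV/n+o_P(1)$. Take $M=1$ for the first claim, and $M$ arbitrarily large for the second. ∎

We now prove Lemma 2. Under (A3)(ii), let $\mathcal H_i=\mathcal G_i$. Under (A3)(i), let $\mathcal H_i=\mathcal G_i\cap\{\Omega_i+\alpha_i\le C\}$ for a large constant $C$. The event $\mathcal H_i$ does not depend on row $i$. It satisfies $\mathbb P[\mathcal H_i^c]\le Ce^{-cn}$, by Bernstein's inequality in case (i).

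**The remainders.** Fix a coordinate vector $y\in\mathbb R^K$. Take $F_j=\langle y,R_j\rangle/\rho$ and $F_j^i=\langle g_j^iy^T,\Theta_i-A\rangle/\rho$, with $N=p-s$. Then
$$\rho(F_j-F_j^i)=\langle g_j^iy^T,\Delta_i\rangle+\frac{e_{ij}}n\langle y,r_i(\widehat\Theta)-r_i\rangle+\langle g_j^iy^T,\widehat\Theta-\Theta_i-\Delta_i\rangle .$$
Let $\xi_{ij}$ be $\mathbf 1_{\mathcal H_i}n/\rho$ times the sum of the first two terms. Let $\xi'_{ij}$ be the same multiple of the third term, and let $\xi''_{ij}=n(F_j-F_j^i)\mathbf 1_{\mathcal H_i^c}$.

By Lemma 5(a) and Cauchy–Schwarz, $\mathbb E\max_j|\xi''_{ij}|\le Cn\sqrt{ps}\,e^{-cn}$, which is negligible since $\log p=o(n)$. Next, $|\xi'_{ij}|\le n\alpha_i\zeta_i/\rho$, and this tends to zero in $L^2$ by Lemmas 5 and 6.

For the main term, put $M_{ij}=J_i(g_j^iy^T)$, so that $\|M_{ij}\|\le\sqrt2\alpha_i$ on $\mathcal G_i$. By (11) and (12), on $\mathcal H_i$,
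$$\rho|\xi_{ij}|\le\|M_{ij}^Tu_i\|\,\|r_i(\Theta_i)\|+|e_{ij}|\Big(\|(\Theta_i-A)^Tu_i\|+\min\{1,2\|u_i\|^2/n\}\|r_i(\Theta_i)\|\Big).\tag{13}$$
Hölder's inequality gives
$$\max_j\mathbb E^{(i)}\xi_{ij}^2\le C\Big(\alpha_i^2\Omega_i^2+\|\Theta_i-A\|^2/\rho^2+\Omega_i^2\sqrt{s/n}\Big).$$
The mean of the right side tends to zero, by Lemma 5 and the independence of $\alpha_i$ and $\Omega_i$.

It remains to check tameness. Under (A3)(i), (13) bounds $|\xi_{ij}|$ by three products of two conditionally sub-Gaussian variables with bounded parameters. This gives (T1). Under (A3)(ii), (13) gives $|\xi_{ij}|\le(1+\Upsilon)\Omega P_iP_i'$, where
$$P_i=\mathbf 1_{\mathcal G_i}\max_j\Big(|e_{ij}|+\frac{\|M_{ij}^Tu_i\|}{1+\alpha_i}\Big),\qquad P_i'=\frac{\|r_i(\Theta_i)\|+\|(\Theta_i-A)^Tu_i\|}{\rho\Omega_i}.$$
Their $L^q$ norms are at most $Cp^{1/q}\kappa_q$ and $C\kappa_q$. So $\max_iP_iP_i'$ has $L^{q/2}$ norm at most $C(n^2p)^{1/q}\kappa_q^2$. Since $(1+\Upsilon)\Omega$ is bounded in $L^2$, (T2) follows. Lemma 7 now gives $\max_j\|R_j-\mathbb ER_j\|=o_P(\nu)$.

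**The supporting rows.** Take $F_k=\langle a_ky^T,\widehat\Theta\rangle/\rho$ and $F_k^i=\langle a_ky^T,\Theta_i\rangle/\rho$, padding the family with zeros so that $N=p$. Let $\xi_{ik}=\mathbf 1_{\mathcal H_i}n\langle a_ky^T,\Delta_i\rangle/\rho$, and define $\xi',\xi''$ as before. Then $|\xi'_{ik}|\le Cn\zeta_i/\rho$. Also, $\rho|\xi_{ik}|$ is bounded by the first term of (13), with $M_{ik}=J_i(a_ky^T)$ of norm at most $C$. The same estimates therefore apply with $v_n=O(1)$, and Lemma 7 completes the proof. ∎

These estimates also give $\mathbb E\|(\widehat\Theta-\Theta_i)^Ta_k\|^2\le C\rho^2/n^2$. By the Efron–Stein inequality, followed by one more use of this bound,
$$\mathbb E\|(\Theta_1-\mathbb E\widehat\Theta)^Ta_k\|^2\le C\rho^2/n.\tag{14}$$

## D Proof of Lemma 3

The leading term of $\mathbb ER_j$ is the bias of misspecified least squares studied in [2]. We need this bias to all orders in $s/n$, and in the presence of the penalty. Below, events of probability $O(e^{-cn})$ change each expectation by $o(\rho/n)$, by Lemma 5(a) and Cauchy–Schwarz. We absorb such terms without further mention.

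**Step 1: reduction to one row.** Let $z$ be a linear form in $x$ with variance at most $C$, and let $z_i$ be its value in row $i$. On $\mathcal G_1$ we have $\|r_1(\widehat\Theta)-t_1\|\le\sqrt2\|u_1\|\zeta_1$, and Lemma 6 gives $\mathbb E[|z_1|\|u_1\|\zeta_1]=o(s/n)$. The noise $w_1$ is centered and independent of $(z_1,f_1)$. So by exchangeability, uniformly in $z$,
$$\mathbb E\Big[\frac1n\sum_iz_ir_i(\widehat\Theta)\Big]=\mathbb E[z_1f_1\Theta_1^Tu_1]+o(1+\nu).\tag{15}$$
The vector $z_1\Theta_1^Tu_1$ has $L^2$ norm $O(\rho)$. Replacing $f_1$ in (15) by another random matrix therefore costs $O(\rho)$ times their $L^2$ distance.

**Step 2: approximations of $f_1$.** Let $Q=\widehat\Lambda_1^{-1}$ on $\mathcal G_1$, and $Q=I$ otherwise. Define
$$f_0=(1+u_1^TQu_1/n)^{-1},\qquad\bar f_0=(1+\operatorname{tr}Q/n)^{-1},\qquad\bar f=(I+\mathbb E^{(1)}h_1)^{-1}.$$
The entries of $nh_1$ are quadratic forms in $u_1$ whose matrices do not depend on row 1 and have spectral norm at most 2. Therefore
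$$\|f_1-\bar f\|_{L^2}+\|f_0-\bar f_0\|_{L^2}\le C\tau/n,\qquad\|\bar f-I\|\le Cs/n.\tag{16}$$

Let $h'=h_1-(u_1^TQu_1/n)I$ and $\bar h'=\mathbb E^{(1)}h'$. By (6), $J_1-Q$ has operator norm $O(\varepsilon)$. So the entries of $nh'$ are quadratic forms with matrices of norm $O(\varepsilon)$. We have $f_1-f_0I=-f_0f_1h'$ and $\bar f-\bar f_0I=-\bar f_0\bar f\bar h'$. Comparing the three factors one at a time gives
$$\|f_1-f_0I\|_{L^2}\le C\varepsilon s/n,\qquad\|f_1-f_0I-(\bar f-\bar f_0I)\|_{L^2}\le C\varepsilon\tau/n.\tag{17}$$

Let $\omega_1$ be the weight (3) of row 1. We claim that
$$\|f_0-\omega_1\|_{L^2}\le Cs/n^{3/2}.\tag{18}$$
Put $\eta=\sup_{\|a\|=1}\|a^T(Q-\Lambda^{-1})a\|_{L^2}$, which is finite. Conditioning on $u_1$ gives $\|f_0-\omega_1\|_{L^2}\le C\eta s/n$, so it suffices to show that $\eta\le C/\sqrt n$.

Let $Q'$ be defined like $Q$, with a further row $m$ removed. Off an event of probability $O(e^{-cn})$, the Sherman–Morrison formula gives $|a^T(Q-Q')a|\le(a^TQ'u_m)^2/n$. By Efron–Stein, $\operatorname{Var}(a^TQa)\le C/n$.

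Next take expectations in the identity $\mathbf 1_{\mathcal G}I=\mathbf 1_{\mathcal G}\frac1n\sum_i\widehat\Lambda^{-1}u_iu_i^T$. Since $\widehat\Lambda^{-1}u_1=f_0Qu_1$ on $\mathcal G_1$,
$$I=(\mathbb EQ)\Lambda+\mathbb E[(f_0-\omega_1)Qu_1u_1^T]+O(e^{-cn}).$$
The middle term has spectral norm at most $C\|f_0-\omega_1\|_{L^2}$. Combining the variance and mean bounds gives $\eta\le C/\sqrt n+C\eta s/n$. Since $s=o(n)$, this proves (18).

**Step 3: the supporting rows.** For $z=\langle a,u\rangle$, equation (7) identifies the left side of (15) with $\mathbb E[Z(\widehat\Theta)^T\Sigma_{SS}^{-1/2}a]$. For $a=a_k$, this vector has norm at most $D_{\max}$. Replace $f_1$ by $\bar f$ using (16), and integrate over row 1. This gives $\|\mathbb E[\bar f\,\Theta_1^Ta_k]\|\le C\chi$. By (14) and (16),
$$\|\mathbb E\widehat\Theta^Ta_k\|\le C\chi+C\rho/\sqrt n+C(s/n)\|\mathbb E\widehat\Theta^Ta_k\|.$$
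This proves the first claim of the lemma.

Now let $a$ be any unit vector. By (6) and Lemma 5(a), the left side of (15) is $A^Ta+O(\varepsilon\rho)$. Replace $f_1$ by $\omega_1I$ using (17) and (18). Since $\mathbb E[z_1\omega_1\Theta_1^Tu_1]=(\mathbb E\Theta_1)^T\Lambda a$, we obtain
$$|||\,\mathbb E\Theta_1-\Lambda^{-1}A\,|||_2\le C\varepsilon\rho+o(1+\nu).\tag{19}$$

**Step 4: the remainders.** Take $z=e_j$. Since $\mathbb E[e_jr]=0$, the left side of (15) is $\mathbb ER_j$. Since $\mathbb E[e_ju]=0$, the right side does not change if we subtract from $f_1$ the matrix $\bar f-\bar f_0I$, which does not depend on row 1. By (17) and (18),
$$\mathbb ER_j=(\mathbb E\Theta_1)^Tc_j+O\big(\varepsilon\rho\tau/n+\rho s/n^{3/2}\big)+o(1+\nu).$$
By (9) and (19), the first term is $\mu_j-\mu_j^0+O(\varepsilon\rho\tau/n)+o(1+\nu)$. Finally, $\varepsilon\rho\tau/n\le\varepsilon\chi\to0$ and $\rho s/n^{3/2}=o(\nu)$. All of these bounds are uniform in $j$. ∎

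## E Proof of Lemma 4

Let $y$ range over a $(1/\ell)$-net of the unit sphere of $\mathbb R^K$ with at most $(3\ell)^K$ points. Replacing Euclidean norms by maxima over this net changes them by a factor between $1-1/\ell$ and $1$. Index the pairs $(j,y)$ by $a=1,\dots,N$, so that $\log N\sim\ell$. Put
$$\xi_{ia}=e_{ij}\langle y,r_i\rangle/\rho,\qquad m_a=\sqrt n\,\langle y,\mu_j\rangle/\rho,\qquad\Xi_a=\langle y,G_j\rangle/\rho .$$
The vectors $\xi_i$ are i.i.d. and centered, and their coordinates have bounded fourth moments. They form a tame array, by the argument in Appendix C. Their covariances agree with those of $\Xi$ up to a uniform $o(1)$.

With $m^*=\mathbb E\max_a(m_a+\Xi_a)$ and $T=\max_a(m_a+n^{-1/2}\sum_i\xi_{ia})$, it suffices to show that $T-m^*=o_P(\sqrt{\log N})$. We use Lindeberg's method with a soft maximum, as in [3, 4]. Fix $M\ge1$, and put $\beta=M\sqrt{\log N}$ and $\theta=\beta/\sqrt n$, so that $\theta\to0$.

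We may assume that
$$\max_a\mathbb E\big[|\xi_{1a}|^3e^{2\theta|\xi_{1a}|}\big]\le C.\tag{20}$$
This is immediate under (T1). Under (T2), we have $\mathbb P[\max_{i,a}|\xi_{ia}|>1/\theta]\to0$, so each row exceeds this level with probability $o(1/n)$. Set such rows to zero and recenter. By the fourth moment bound, this moves the means by $o(n^{-3/4})$ and the covariances by $o(1)$. It therefore changes $T$ by $o_P(1)$, and (20) then holds. The vector $\Xi$ also satisfies (20).

For $z\in\mathbb R^N$, define
$$F(z)=\beta^{-1}\log\sum_ae^{\beta(m_a+z_a)},\qquad H(z)=\varphi\Big(\frac{F(z)-m^*}{\sqrt{\log N}}\Big),\qquad\varphi(t)=\sqrt{1+t^2}-1 .$$
Then $F(z)$ is within $\sqrt{\log N}/M$ of $\max_a(m_a+z_a)$, and $\pi(z)=\nabla F(z)$ is a probability vector. Direct differentiation gives
$$\sum_{a,b}|\partial_a\partial_bH(z)|\le CM,\qquad|\nabla^3H(z)[v,v,v]|\le CM^2\sqrt{\log N}\sum_a\pi_a(z)|v_a|^3 .$$
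For $0\le t\le1$, Jensen's inequality gives
$$\pi_a(z+t\xi_1/\sqrt n)\le\pi_a(z)e^{\theta|\xi_{1a}|}\sum_b\pi_b(z)e^{\theta|\xi_{1b}|}.$$
Together with (20), this shows that $\mathbb E\sum_a\pi_a(z+t\xi_1/\sqrt n)|\xi_{1a}|^3\le C$ for every fixed $z$ and $t$. The same holds for $\Xi$.

Now replace the $\xi_i$ one at a time by independent copies of $\Xi$, expanding $H$ to second order at each step. The first-order terms cancel, and the remaining terms give
$$\Big|\mathbb EH\Big(n^{-1/2}\sum_i\xi_i\Big)-\mathbb EH(\Xi)\Big|\le CM\cdot o(1)+CM^2\sqrt{\log N/n}\to0 .$$
By the Gaussian Poincaré inequality, $\max_a(m_a+\Xi_a)$ has bounded variance. Hence $\mathbb EH(\Xi)\le1/M+o(1)$. Since $\varphi$ is 1-Lipschitz,
$$\mathbb E\,\varphi\big((T-m^*)/\sqrt{\log N}\big)\le2/M+o(1).$$
Markov's inequality completes the proof, because $M$ is arbitrary. ∎
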